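\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Probb}{\mathbf{P}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\allowdisplaybreaks

\title{Testing MCAR against all detectable alternatives: The exact exponent of the sample size for categorical data with independent response indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the sample size of an omnibus test of missing completely at random (MCAR) must grow with the number $d$ of variables. The variables have a bounded number of categories. The response indicators are marginally independent, and the response probabilities and the average missingness rate are bounded away from zero. The dependence of the indicators on the data is otherwise unrestricted. Let $A$ be the effective number of missingness patterns, $B$ the number of cells of a typical pattern, and $\gamma$ the probability of a complete case. For every fixed $\varepsilon\in(0,1)$, we prove that the number of cases needed to detect all observed-data laws at total variation distance at least $\varepsilon$ from MCAR is
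\[
e^{o(d)}\max\Big\{(AB)^{1/2},\ (AB^2)^{1/3},\ \min\big\{B,(B/\gamma)^{2/3}\big\}\Big\}.
\]
All four regimes of this formula occur. The bound is attained by tests whose level holds in finite samples under every MCAR mechanism, and it is exponentially smaller than the $AB$ cases required by the universal test of \citet{BS}. We also find the exact exponents for tests that ignore nearly complete cases, and for tests that must keep their level whenever the patterns agree on their common variables.
\end{abstract}

\section{Introduction}

Many simple analyses of incomplete data are justified by the assumption that the data are missing completely at random (MCAR). One would like to check this assumption with an \emph{omnibus} test, which detects every departure that is visible in the observed data. The difficulty grows quickly with the number of variables. Even at a modest missingness rate, complete cases become rare, and most cases end up with a missingness pattern of their own.

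\subsection{Paper aim and structure}

\citet{A25} observes that this fragmentation disables tests that group the cases by pattern. His covariance test avoids grouping, but detects only linear dependence. He proposes two directions for further work: replacing the covariance by a measure that characterizes dependence, and letting the dimension grow. Together they raise the question studied here. How many cases does \emph{any} omnibus test need as the dimension grows?

We answer it, on the exponential scale, for categorical variables with marginally independent response indicators, under the boundedness condition \eqref{design} below. Some of the variables may be complete, and the missingness rates may differ. The answer, given in Theorem \ref{main}, has four regimes. In one of them an omnibus test succeeds although almost every case has a unique pattern. In two others, an exponentially small fraction of the sample, the complete cases, lowers the required sample size by an exponential factor.

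Subsections \ref{review} and \ref{setting} describe earlier work and the setting. Section \ref{tests} constructs two tests. Section \ref{dimension} shows that together they attain the optimal exponent, and Section \ref{conclusion} lists what remains open. All proofs are in Appendix \ref{proofs}.

\subsection{Tests of MCAR}\label{review}

The likelihood ratio tests of \citet{Fuchs}, for contingency tables, and of \citet{Little}, for Gaussian data, are calibrated for a fixed number of variables. \citet{LY} and \citet{Spohn} compare patterns nonparametrically on the variables that they share. \citet{A24,A25} uses covariances between the data and the response indicators.

The closest work is that of \citet{BS}. They showed that an alternative is detectable exactly when the laws seen in the different patterns are \emph{incompatible}, that is, are not marginals of one joint law. They constructed an omnibus test for discrete data, and obtained minimax rates up to logarithms for particular families of patterns. Their universal test estimates the table of each pattern separately. In each pattern that it uses, it needs a number of cases at least of the order of the number of cells.

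\citet{BB} note that a full test of compatibility will need a sample size exponential in the dimension, and test the compatibility of covariance matrices instead. \citet{SWX} obtain the separation rate $n^{-1/2}$ in total variation on a fixed finite space. We know of no earlier determination of the exponent.

Our problem is also related to distribution testing. Testing the equality of $A$ equally weighted distributions on \emph{the same} $B$ points takes of order $\max\{(AB)^{1/2},(AB^2)^{1/3}\}$ observations \citep{LRR,DK}. The quantity $(B/\gamma)^{2/3}$ arises in two-sample testing with sample sizes in ratio $\gamma$ \citep{BV}. These results do not apply directly here. Each pattern has its own sample space, the unknown joint law has exponentially more than $B$ cells, and compatibility imposes inequalities as well as equalities.

\subsection{Setting and the covariance test}\label{setting}

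Let $X=(X^{(1)},\dots,X^{(d)})$ take values in $\X=\prod_j\{1,\dots,k_j\}$, where $k_j\ge2$, and put $N=|\X|$. The response indicator $R^{(j)}$ equals $1$ if $X^{(j)}$ is observed and $0$ otherwise. The \emph{pattern} is $S=\{j:R^{(j)}=1\}$, and it has $B_S=\prod_{j\in S}k_j$ cells. We observe $n$ independent copies of the \emph{case} $(S,X_S)$, with law
\[
Q(S,y)=\mu(S)\,q_S(y).
\]
Here $\mu$ is the pattern law and $q_S$ is the law of the observed values given the pattern.

Write $P_S$ for the marginal on $S$ of a measure $P$ on $\X$. Under MCAR, $q_S=P_S$ for some probability law $P$. We then write $Q=\mu\otimes P$ and call $Q$ an \emph{MCAR law}. The departure from MCAR is measured in total variation by
\[
\Delta(Q)=\min_P\TV(Q,\mu\otimes P)=\min_P\sum_S\mu(S)\,\TV(q_S,P_S).
\]
The detectable alternatives are those with $\Delta(Q)>0$. By the triangle inequality, minimizing over the pattern law as well would change $\Delta$ by at most a factor of two.

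The test of \citet{A25} examines $\Cov(X^{(u)},R^{(v)}\mid R^{(u)}=1)$ for $u\ne v$. Call $Q$ \emph{consistent} if $q_S$ and $q_{S'}$ have the same marginal on $S\cap S'$ whenever $\mu(S)\mu(S')>0$. Equivalently, each set of variables is independent of the pattern, given that this set is observed. Under a consistent law the covariances vanish, and so does any measure of dependence put in their place. MCAR laws are consistent, but the converse can fail \citep{Vor}.

\section{Omnibus tests}\label{tests}

In this section the pattern law is arbitrary. We fix a level $\alpha\in(0,1)$ and a family $\bS$ of patterns, and put $\bar B=\max_{S\in\bS}B_S$.

Both tests begin by pooling cases with different patterns into one estimate of the joint law. Given $\eta>0$ and cases $(S_t,y_t)$, let $w_0$ be uniform on $\X$ and set
\begin{equation}\label{update}
w_t(x)=\frac{w_{t-1}(x)}{1+\eta}\left(1+\eta\,\frac{I\{x_{S_t}=y_t\}}{(w_{t-1})_{S_t}(y_t)}\right),\qquad
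\bar w=\frac1m\sum_{t=0}^{m-1}w_t,\qquad v_S(y)=\bar w_S(y)+\eta .
\end{equation}
Each $w_t$ is a probability law, and $v$ depends only on the first $m-1$ cases. The recursion is the Prod, or Soft-Bayes, update \citep{CMS,OLL}. Its usual potential argument gives the following chi-squared bound, in which the number of patterns does not appear.

\begin{lemma}\label{learn}
Let $S_1,\dots,S_m$ be exchangeable random patterns. Given these, let $y_t\sim P_{S_t}$ independently. Then
\[
\E\sum_y\frac{P_{S_m}(y)^2}{v_{S_m}(y)}\le1+\frac{\log N}{m\eta}.
\]
\end{lemma}

\subsection{Pair test}

The first test learns in chi-squared distance and then tests the fit, following the strategy of \citet{ADK}. Within each pattern of $\bS$, arrange the cases into disjoint pairs in order of appearance, leaving at most one case unused. Let $M$ be the number of pairs. If $M=0$, do not reject. Otherwise list the pairs $(S_i,y_i,y_i')$ in uniformly random order and put
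\[
m=\lceil M/2\rceil,\qquad\Theta=(m\bar B\log N)^{1/2},\qquad\eta=\Theta^{-1}\log N .
\]
Compute $v$ from $(S_i,y_i)$, $i<m$, and reject if
\[
T=\sum_{i=m}^{2m-1}\left(\frac{I\{y_i=y_i'\}}{v_{S_i}(y_i)}-1+\eta B_{S_i}\right)>\frac{5\Theta}{\alpha}.
\]

\begin{lemma}\label{pair}
The pair test has level $\alpha$ under every MCAR law. For a general $Q$, put
\[
\omega_S=\min\{n\mu(S),n^2\mu(S)^2\},\qquad\Omega=\sum_{S\in\bS}\omega_S,\qquad H=\min_P\sum_{S\in\bS}\omega_S\TV(q_S,P_S)^2 .
\]
There is an absolute constant $C$ such that the power is at least $1-\alpha$ if $H^2\ge C\alpha^{-3}\Omega\bar B\log N>0$.
\end{lemma}

\subsection{Complete-case test}

With fewer than $\bar B$ cases, the marginals cannot in general be learned. The estimate \eqref{update} can still be used to downweight the heavy cells of all patterns at once. This is a version of the flattening idea of \citet{DK}.

Fix positive integers $m,r,\ell$, and put $\eta=m^{-1}\log N$. Draw $m-1$ patterns independently and uniformly from $\bS$, take a new case with each drawn pattern, and compute $v$. For arrays $f=(f_S(y):S\in\bS)$ define
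\[
\langle f,f'\rangle=\frac1{|\bS|}\sum_{S\in\bS}\sum_y\frac{f_S(y)f'_S(y)}{v_S(y)},
\qquad\text{and put}\qquad
\sigma=\frac1{\sqrt\eta}\left(\frac1{r\sqrt{|\bS|}}+\frac1\ell\right).
\]
For $i=1,2$, let $\hat q^{\,i}_S$ be the empirical law of $r$ new cases with pattern $S$. Let $\hat p^{\,i}$ be the array of marginals of the empirical law of $\ell$ new complete cases. Cases of each pattern are taken in order of appearance. If the sample runs out of cases, do not reject. Otherwise reject if
\[
T_1=\langle\hat q^{\,1},\hat q^{\,2}\rangle>\frac4\alpha
\qquad\text{or}\qquad
T_2=\langle\hat q^{\,1}-\hat p^{\,1},\hat q^{\,2}-\hat p^{\,2}\rangle>\frac{2\sigma}{\sqrt\alpha}.
\]

\begin{lemma}\label{complete}
The complete-case test has level $\alpha$ under every MCAR law. For a general $Q$ under which complete cases have positive probability, let $p$ be their law and put
\[
\Psi_0=\frac1{1+\eta\bar B}\left(\frac1{|\bS|}\sum_{S\in\bS}\TV(q_S,p_S)\right)^2 .
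\]
If $\sigma\le\alpha^{3/2}\Psi_0/40$, the power is at least $1-\alpha-\Probb\{\text{the sample runs out of cases}\}$.
\end{lemma}

\section{Sample size as dimensionality increases}\label{dimension}

Let $\mu_\pi$ be the pattern law under which the $R^{(j)}$ are independent with $\Probb\{R^{(j)}=1\}=\pi_j$. We let $d\to\infty$. The $k_j$ and $\pi_j$ may depend on $d$, subject to
\begin{equation}\label{design}
2\le k_j\le k,\qquad\pi_0\le\pi_j\le1,\qquad\frac1d\sum_{j=1}^d(1-\pi_j)\ge\pi_0
\end{equation}
for constants $k$ and $\pi_0>0$. The alternatives are
\[
\mathcal A_\varepsilon=\{Q:\ Q\text{ has pattern law }\mu_\pi\text{ and }\Delta(Q)\ge\varepsilon\}.
\]
Only the marginal law of the indicators is specified. They need not be independent given $X$.

Define, with $0^0=1$,
\[
A=\prod_j\pi_j^{-\pi_j}(1-\pi_j)^{-(1-\pi_j)},\qquad B=\prod_jk_j^{\pi_j},\qquad\gamma=\prod_j\pi_j .
\]
By \eqref{design}, each of $A$, $B$ and $1/\gamma$ grows exponentially in $d$. Let $\bT$ be the family of \emph{typical} patterns, namely those $S$ for which
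\[
|\log(A\mu_\pi(S))|\le d^{2/3},\qquad|\log(B_S/B)|\le d^{2/3},\qquad\Big||S|-\sum_j\pi_j\Big|\le d^{2/3}.
\]
Chebyshev's inequality gives $\mu_\pi(\bT)\to1$, and hence $|\bT|=Ae^{o(d)}$.

The main ingredient of the lower bound is a family of laws that are almost maximally far from MCAR, yet cannot be told from MCAR laws by a few cases. Call a pattern, or a case, \emph{$\beta$-complete} if it has fewer than $\beta d$ missing entries. For $z\in\X$, let $P^z$ be the law obtained by changing each coordinate of $z$, independently with probability $\tau$, to a uniformly chosen different value. Hamming distance is denoted by $\dist$.

\begin{lemma}\label{hard}
Assume \eqref{design}. Fix $\beta\in(0,\pi_0/2)$, $\tau\in(0,1/2)$, $\zeta>0$ and an integer $t\ge1$. There is a constant $D$ such that, for all large $d$ and all $z\in\X$, there exist random laws $Q^0_z,Q^1_z$ with pattern law $\mu_\pi$, and a random set $E_z$ of cases, with the following properties.
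\begin{enumerate}
\item[(a)] $Q^0_z$ is an MCAR law. The law $Q^1_z$, conditioned on the pattern not being $\beta$-complete, is consistent.
\item[(b)] $Q^i_z\le D\,(\mu_\pi\otimes P^z)$ for $i=0,1$.
\item[(c)] $\E\prod_{l=1}^jQ^0_z(o_l)=\E\prod_{l=1}^jQ^1_z(o_l)$ for any cases $o_1,\dots,o_j$, $j\le t$, of which at most one is $\beta$-complete.
\item[(d)] $\E\,Q^1_z(E_z)\ge1-\zeta$, while $\mu_\pi\{S:(S,x_S)\in E_z\}\le\zeta$ for every $x\in\X$.
\item[(e)] If $(S,y)\in E_z$, then $S\in\bT$ and $\dist(y,z_S)\le2\tau d$.
\end{enumerate}
\end{lemma}

Consistent families are known to be the marginals of signed measures \citep[see][]{AB}. We use a signed measure whose density oscillates on the scale of the central limit theorem. Averaging over any $\beta d$ coordinates makes it positive. Its negative part can nevertheless be recovered from a typical case by Gaussian deconvolution. Property (c) is obtained by moment matching, a device familiar from \citet{LNS} and \citet{Val}.

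We can now state the main result.

\begin{theorem}\label{main}
Assume \eqref{design}, fix $\varepsilon\in(0,1)$ and $\delta>0$, and put
\[
n_*=\max\Big\{(AB)^{1/2},\ (AB^2)^{1/3},\ \min\big\{B,(B/\gamma)^{2/3}\big\}\Big\}.
\]
\begin{enumerate}
\item[(i)] If $n\ge e^{\delta d}n_*$, there are tests that have level $1/d$ under every MCAR law, whatever its pattern law, and whose power tends to $1$ uniformly over $\mathcal A_\varepsilon$.
\item[(ii)] If $n\le e^{-\delta d}n_*$, then for every sequence of tests, the maximal type I error over MCAR laws with pattern law $\mu_\pi$ and the maximal type II error over $\mathcal A_\varepsilon$ add up to at least $1-o(1)$.
\end{enumerate}
\end{theorem}

The tests in (i) use the $\pi_j$ only for tuning. The four regimes are
\[
n_*=\begin{cases}
(AB)^{1/2},&B\le A\quad\text{(I)},\\
(AB^2)^{1/3},&\gamma^{-2}\le A\le B\quad\text{(II)},\\
(B/\gamma)^{2/3},&A\le\gamma^{-2}\le B\quad\text{(III)},\\
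B,&A\le B\le\gamma^{-2}\quad\text{(IV)}.
\end{cases}
\]
The pair test attains the exponent in regimes I and IV, and the complete-case test attains it in regimes II and III. In the interior of regime I, $n_*$ is exponentially smaller than $A$, so almost every case has a unique pattern. Table \ref{rates} evaluates the formula and shows that every regime occurs.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
&\multicolumn{3}{c}{Two categories}&\multicolumn{3}{c}{Five categories}\\
Missingness rate&Regime&$n_*^{1/d}$&$(AB)^{1/d}$&Regime&$n_*^{1/d}$&$(AB)^{1/d}$\\
\midrule
3\%&II&1.64&2.24&II&2.96&5.45\\
10\%&II&1.69&2.58&II&2.93&5.89\\
30\%&I&1.73&2.99&III&2.69&5.68\\
50\%&I&1.68&2.83&IV&2.24&4.47\\
\bottomrule
\end{tabular}
\caption{Growth per variable of the optimal sample size $n_*$ and of the sample size $AB$ needed to estimate each typical table separately. All variables have the same missingness rate.}\label{rates}
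\end{table}

The next two results concern restricted classes of tests. For such a class, call $n_0$ the \emph{threshold} if, for all fixed $\varepsilon\in(0,1)$ and $\delta>0$, both parts of Theorem \ref{main} hold within the class with $n_0$ in place of $n_*$.

\begin{cor}\label{ignore}
Assume \eqref{design} and fix $\beta_0\in(0,\pi_0/2)$. For tests that do not use the values in $\beta_0$-complete cases, the threshold is $\max\{(AB)^{1/2},B\}$.
\end{cor}

Such cases form an exponentially small fraction of the sample. In the interior of regimes II and III, ignoring them nevertheless costs an exponential factor.

\begin{cor}\label{overlap}
Assume \eqref{design}. For tests whose rejection probability tends to zero uniformly over all consistent laws, with any pattern law, the threshold is $\max\{n_*,1/\gamma\}$.
\end{cor}

\begin{remark}
Corollary \ref{overlap} limits what can be gained by replacing the covariance with a stronger measure of dependence. A test whose effective null hypothesis is consistency cannot be omnibus with exponentially fewer than $1/\gamma$ cases. For binary data with half of the entries missing, this is $2^d$ cases, whereas the pair test needs about $1.68^d$.
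\end{remark}

\begin{remark}
On a finite space, every observed-data law is generated by some mechanism that is missing at random \citep{GLR,SWX}. Theorem \ref{main} is therefore unchanged if the alternatives are required to be missing at random.
\end{remark}

\section{Conclusion and outlook}\label{conclusion}

For categorical data with marginally independent response indicators, under \eqref{design}, the exponent of the sample size of an omnibus test is determined by $A$, $B$ and $\gamma$. It is the same for every fixed distance from MCAR. Unique patterns do not by themselves prevent omnibus testing. On the other hand, the exponent is always positive, so a test meant for hundreds of variables must restrict its alternatives, as the covariance test does.

Our tests are designed to attain the exponent, and their critical values are conservative. They also store a table with $N$ cells, a number that is polynomial in $n_*$ but exponential in $d$. We have not determined the factor $e^{o(d)}$, or the exponent when $\varepsilon$ decays exponentially. Lemmas \ref{pair} and \ref{complete} allow correlated response indicators, but matching lower bounds in that setting remain open.

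\appendix
\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{learn}}

Write $w=(w_{t-1})_{S_t}(y_t)$. By \eqref{update} and the inequalities $u/(1+u)\le\log(1+u)\le u$,
\[
\KL(P\|w_{t-1})-\KL(P\|w_t)=P_{S_t}(y_t)\log\Big(1+\frac\eta w\Big)-\log(1+\eta)\ge\eta\left(\frac{P_{S_t}(y_t)}{w+\eta}-1\right).
\]
The left sides add up to at most $\KL(P\|w_0)\le\log N$. Taking expectations gives
\[
\frac1m\sum_{t=1}^m\E\sum_y\frac{P_{S_t}(y)^2}{(w_{t-1})_{S_t}(y)+\eta}\le1+\frac{\log N}{m\eta}.
\]
By exchangeability, $(w_{t-1},S_t)$ has the law of $(w_{t-1},S_m)$. The claim follows from the convexity of $u\mapsto1/(u+\eta)$. \qed

\subsection{Proof of Lemma \ref{pair}}

Let $\mathcal F$ be generated by all the patterns, the ordering of the pairs and the values in the pairs $i<m$. Put
\[
\chi_S=\sum_y\frac{(q_S(y)-v_S(y))^2}{v_S(y)}=\sum_y\frac{q_S(y)^2}{v_S(y)}-1+\eta B_S,\qquad\Lambda=\sum_{i=m}^{2m-1}\chi_{S_i}.
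\]
Given $\mathcal F$, the summands of $T$ are independent. A summand with pattern $S$ has mean $\chi_S$, and its variance is at most $\sum_yq_S(y)^2/v_S(y)^2\le2\bar B+2\chi_S/\eta$. Since $2/\log N\le3$,
\begin{equation}\label{moments}
\E(T\mid\mathcal F)=\Lambda,\qquad\Var(T\mid\mathcal F)\le3\Theta(\Theta+\Lambda).
\end{equation}

\emph{Level.} Condition on the patterns in the sample. The random ordering makes the $S_i$ exchangeable. Under MCAR, Lemma \ref{learn} applied to $(S_1,\dots,S_{m-1},S_i)$ for each $i\ge m$ gives $\E\Lambda\le\eta^{-1}\log N+m\eta\bar B=2\Theta$. By \eqref{moments}, $\E|T|\le\E\Lambda+\E|T-\Lambda|\le5\Theta$. Markov's inequality gives the level.

\emph{Power.} Since $H\le\Omega\le n$, the assumption implies $n\ge H\ge C\alpha^{-3}\bar B\log N$. The function $u\mapsto(u-q)^2/u$ increases for $u\ge q$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{tvchi}
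\TV(q_S,\bar w_S)^2=\Big(\sum_y(\bar w_S(y)-q_S(y))_+\Big)^2\le\sum_y\frac{(\bar w_S(y)-q_S(y))_+^2}{\bar w_S(y)}\le\chi_S .
\end{equation}

We next show that, for an absolute constant $c_0>0$ and any fixed numbers $u_S\in[0,1]$,
\begin{equation}\label{laplace}
\E\exp\Big(-\sum_{i=m}^{2m-1}u_{S_i}\Big)\le\exp\Big(-c_0\sum_{S\in\bS}\omega_Su_S\Big).
\end{equation}
The sum on the left is read as zero if $M=0$. Let $n_S$ be the number of cases with pattern $S$. Given the patterns, the sum is over a sample of $m\ge M/2$ pairs drawn without replacement. Sampling with replacement can only increase the expectation of a convex function of the sum \citep[Theorem 4]{Hoef}. As $e^{-u}\le1-u/2$ on $[0,1]$, the conditional expectation is at most $\prod_S\exp(-u_S\lfloor n_S/2\rfloor/4)$. Multinomial counts are negatively associated \citep{JP}, so the expectation of this product of decreasing functions is at most the product of the expectations.

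For $\mu(S)>0$, divide the sample into $\lfloor n/s\rfloor$ disjoint groups of size $s=\min\{n,\lceil1/\mu(S)\rceil+1\}$. Then $s\ge2$ and $s\mu(S)\le3$. Considering the two halves of a group, we see that it contains two cases with pattern $S$ with probability at least $(1-e^{-s\mu(S)/3})^2\ge(s\mu(S)/6)^2$. Thus $\lfloor n_S/2\rfloor$ dominates a binomial variable with mean at least $\omega_S/72$. This proves \eqref{laplace}.

We now use Maurey's sampling argument \citep{Pisier}. Let $K=\lfloor c_0H/(4\log N)\rfloor$, which is at least $1$ for large $C$. There are at most $N^K$ empirical laws $P'$ of $K$ points of $\X$. By \eqref{laplace}, Markov's inequality and a union bound, with probability at least $1-e^{-c_0H/4}\ge1-\alpha/4$ all of them satisfy
\[
\sum_{i=m}^{2m-1}\TV(q_{S_i},P'_{S_i})^2\ge c_0H/2 .
\]
If the $K$ points are drawn independently from $\bar w$, then $\E\,\TV(\bar w_S,P'_S)^2\le\bar B/(4K)$ for every $S\in\bS$. Hence some $P'$ has $\sum_{i=m}^{2m-1}\TV(\bar w_{S_i},P'_{S_i})^2\le m\bar B/(4K)$. On the above event, the triangle inequality and \eqref{tvchi} give
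\[
\Lambda\ge\frac{c_0H}4-\frac{m\bar B}{4K}\ge\frac{c_0H}4-\frac{2\Theta^2}{c_0H}.
\]

Finally, $\lfloor n_S/2\rfloor\le\min\{n_S/2,\binom{n_S}2\}$, so $\E M\le\Omega/2$. With probability at least $1-\alpha/2$ we have $m\le\Omega/\alpha$, and then $\Theta\le\alpha H/\sqrt C$. Both events belong to $\mathcal F$. On their intersection, for large $C$, we have $\Lambda\ge c_0H/8$ and $5\Theta/\alpha\le\Lambda/2$. By \eqref{moments},
\[
\Probb\{T\le\Lambda/2\mid\mathcal F\}\le12\Theta(\Theta+\Lambda)/\Lambda^2\le\alpha/4 .
\]
The three error probabilities add up to at most $\alpha$. \qed

\subsection{Proof of Lemma \ref{complete}}

Supplement the cases of each pattern $S$ by further independent draws from $q_S$, so that the test never runs out. Under MCAR we take $q_S=P_S$ also for patterns of probability zero. The actual test rejects exactly when this ideal test rejects and no supplementary draw is used. It suffices to study the ideal test.

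Condition on $v$, and write $q$ and $p$ for the arrays $(q_S)$ and $(p_S)$. If $V_1,V_2$ are independent random vectors with common mean $f$ and covariance operator $\Gamma$, then
\begin{equation}\label{hilbert}
\E\langle V_1,V_2\rangle=\|f\|^2,\qquad\Var\langle V_1,V_2\rangle=2\langle f,\Gamma f\rangle+\|\Gamma\|_{\HS}^2\le2\|f\|^2\|\Gamma\|_{\HS}+\|\Gamma\|_{\HS}^2,
\end{equation}
where $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. In particular, $\|\Gamma\|_{\HS}^2\le\E\langle V_1,V_2\rangle^2$.

The covariance operator $\Gamma_q$ of $\hat q^{\,1}$ is block diagonal over the patterns. Apply the last bound to single observations in each block, and use $v\ge\eta$:
\[
\|\Gamma_q\|_{\HS}^2\le\frac1{r^2|\bS|^2}\sum_{S,y}\frac{q_S(y)^2}{v_S(y)^2}\le\frac{\|q\|^2}{\eta r^2|\bS|}.
\]
For the covariance operator $\Gamma_p$ of $\hat p^{\,1}$, take independent $x,x'\sim p$. Jensen's inequality gives
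\[
\|\Gamma_p\|_{\HS}^2\le\frac1{\ell^2}\E\left(\frac1{|\bS|}\sum_S\frac{I\{x_S=x'_S\}}{v_S(x_S)}\right)^2\le\frac{\|p\|^2}{\eta\ell^2}.
\]
So $\hat q^{\,1}-\hat p^{\,1}$ has covariance $\Gamma=\Gamma_q+\Gamma_p$, with $\|\Gamma\|_{\HS}\le\sigma(\|q\|+\sqrt\Psi)$, where $\Psi=\|q-p\|^2$.

Under MCAR, $\Psi=0$, and Lemma \ref{learn} gives $\E\|q\|^2\le2$. Thus $T_1\ge0$, $\E T_1\le2$ and $\E T_2^2\le2\sigma^2$. Each of the two rejection events has probability at most $\alpha/2$.

For a general $Q$, the Cauchy--Schwarz inequality gives $\Psi\ge\Psi_0$. Also $\Psi_0\le1$. If $\|q\|^2\ge8/\alpha$, then \eqref{hilbert} yields
\[
\Probb\{T_1\le4/\alpha\mid v\}\le8\sigma/\|q\|+4\sigma^2/\|q\|^2\le\alpha .
\]
Otherwise $\|\Gamma\|_{\HS}\le\alpha\Psi/10$, and \eqref{hilbert} yields $\Probb\{T_2\le\Psi/2\mid v\}\le\alpha$. Since $2\sigma/\sqrt\alpha\le\Psi/2$, the claim follows. \qed

\subsection{Proof of Lemma \ref{hard}}

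Write $\mu=\mu_\pi$ and put
\[
s_0^2=4\tau(1-\tau),\qquad s^2=\frac1d\sum_j\Big(\frac1{\pi_j}-1\Big)\le\frac1{\pi_0},\qquad c=\frac{s_0^2\beta^3}{32},\qquad\theta_*=e^{c/4}\in(1,2).
\]
Let $h\ge3$ be an integer, chosen at the end of the proof. All $o(1)$ terms refer to $d\to\infty$ with $h$ fixed.

\emph{Step 1: two linear statistics.} For large $d$ there are vectors $a_1,\dots,a_d\in\mathbb R^h$ of norm $\sqrt h$ such that
\begin{gather*}
\frac1d\sum_ja_ja_j^T=I_h+o(1),\qquad\frac1d\sum_j\Big(\frac1{\pi_j}-1\Big)a_ja_j^T=s^2I_h+o(1),\\
\frac1d\sum_{j\in J}a_ja_j^T\succeq\frac{\beta^3}{32}I_h\quad\text{whenever }|J|\ge\beta d.
\end{gather*}
To see this, draw them independently and uniformly from the sphere. The first two properties follow from Chebyshev's inequality. For a unit vector $e$, the density of $e^Ta_1$ is at most $1/2$, so the slab $\{|e^Ta|\le\beta/4\}$ has probability at most $\beta/4$. Slabs form a Vapnik--Chervonenkis class. With probability tending to one, each such slab therefore contains at most $\beta d/2$ of the vectors, which gives the third property.

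Put $\xi_j=1$ if $x_j\ne z_j$ and $\xi_j=-1$ otherwise. Under $P^z$ these are independent, with mean $\bar\xi=2\tau-1$ and variance $s_0^2$. Define
\[
U=\frac1{\sqrt d}\sum_ja_j(\xi_j-\bar\xi),\qquad V=\frac1{\sqrt d}\sum_ja_j\Big(\frac{R^{(j)}\xi_j}{\pi_j}-\bar\xi\Big).
\]
The vector $V$ is a function of the observed case. For \emph{every} fixed $x$, when $S\sim\mu$, the vector $V-U$ is a sum of independent centered terms with total covariance $s^2I_h+o(1)$, because $\xi_j^2=1$.

We will use the following form of the central limit theorem. Consider a sum of at most $d$ independent centered vectors, each of norm $O(d^{-1/2})$. By Taylor expansion, its characteristic function differs by $O(d^{-1/2})$ on bounded sets from that of the Gaussian vector with the same covariance. In the expectation of a trigonometric polynomial of bounded degree and coefficients, the sum may thus be replaced by that Gaussian vector. The error is $o(1)$, uniformly over shifts of the argument.

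\emph{Step 2: signed measures.} For $\theta\in[-\theta_*,\theta_*]^h$, put
\[
f_\theta(u)=\prod_{i=1}^h(1+\theta_i\sin u_i),\qquad P^{z,\theta}=\big(1+f_\theta(U)-\E_{P^z}f_\theta(U)\big)P^z .
\]
This signed measure has total mass one and is affine in each $\theta_i$. By Step 1, $\E_{P^z}f_\theta(U)=1+o(1)$. So its density with respect to $P^z$ is $f_\theta(U)+o(1)$, which is bounded in absolute value by $D=3^h+1$. If all $|\theta_i|\le2/3$, then $f_\theta\ge3^{-h}$ and $P^{z,\theta}$ is a probability law for large $d$.

Suppose that $S$ is not $\beta$-complete. Given $x_S$, the remaining part of $U$ has covariance at least $cI_h$ under $P^z$. Its Gaussian counterpart is the sum of an $\mathcal N(0,cI_h)$ vector and an independent Gaussian vector. Averaging $f_\theta$ over the first of these gives
\[
\prod_i(1+\theta_ie^{-c/2}\sin u_i)\ge(1-e^{-c/4})^h>0 .
\]
Hence, for large $d$, the marginal $P^{z,\theta}_S$ is a probability law for every such $S$ and every $\theta\in[-\theta_*,\theta_*]^h$.

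\emph{Step 3: matching moments.} Let $\nu$ be uniform on $[-1/2,1/2]$. Let $\psi$ be the polynomial of degree at most $t$ with $\int u^j\psi\,d\nu=\theta_*^j$ for $0\le j\le t$. It exists because the moment matrix of $\nu$ is nonsingular. Choose $\kappa>0$ with $\kappa|\psi|\le1/4$ on $[-1/2,1/2]$. We define two laws for a pair $(\theta_i,\theta_i')$.
\begin{itemize}
\item Under $\Pi_0$, $\theta_i=\theta_i'\sim\nu$.
\item Under $\Pi_1$, the pair equals $(\theta_*,0)$ with probability $\kappa$. The remaining mass of $\theta_i$ is $(1-\kappa\psi)\nu$, and on this part $\theta_i'=\theta_i/(1-\kappa\psi(\theta_i))$.
\end{itemize}
Under both laws, $|\theta_i'|\le2/3$ and
\begin{equation}\label{match}
\E\theta_i^j=\int u^j\,d\nu,\qquad\E\theta_i^j\theta_i'=\int u^{j+1}\,d\nu,\qquad0\le j\le t .
\end{equation}
Draw the $h$ pairs independently, from $\Pi_0$ to define $Q^0_z$ and from $\Pi_1$ to define $Q^1_z$. In both laws the pattern has law $\mu$. Given $S$, the values have law $P^{z,\theta'}_S$ if $S$ is $\beta$-complete, and $P^{z,\theta}_S$ otherwise.

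Step 2 shows that these are probability laws satisfying (a) and (b). The product in (c) is a polynomial of degree at most $t$ in each $\theta_i$ and at most one in each $\theta_i'$. So (c) follows from \eqref{match} and the independence of the pairs.

\emph{Step 4: a separating event.} Let $G_1\sim\mathcal N(0,s_0^2)$ and $\varphi(u)=(1-\sin u)^l$. As $l\to\infty$, the law of $\sin G_1$ tilted by $\varphi(G_1)$ concentrates at $-1$. Since $\theta_*>1$, we can fix an integer $l$ such that
\[
b=-\E\big[\varphi(G_1)(1+\theta_*\sin G_1)\big]>0 .
\]
Let $\tilde\varphi$ be the real trigonometric polynomial obtained by multiplying the $j$th Fourier coefficient of $\varphi$ by $e^{j^2s^2/2}$. For standard normal $Z$ we have $\E\tilde\varphi(u+sZ)=\varphi(u)\ge0$. Moreover, $|\tilde\varphi|\le C_1$, where $C_1$, $b$ and $\kappa$ depend on neither $h$ nor $d$. Put
\[
F=\frac1h\sum_{i=1}^hI\{\theta_i=\theta_*\}\,\tilde\varphi(V_i),\qquad
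E_z=\{(S,y):S\in\bT,\ \dist(y,z_S)\le2\tau d,\ F\le-\kappa b/2\},
\]
where $\theta$ is the parameter of $Q^1_z$. Property (e) holds by definition.

Fix $x$ and $\theta$, and let $S\sim\mu$. By Step 1, the first two moments of $F$ are within $o(1)$ of those obtained with $V\sim\mathcal N(U(x),s^2I_h)$. So $\E F\ge-o(1)$ and $\Var F\le C_1^2/h+o(1)$. Uniformly in $x$ and $\theta$,
\begin{equation}\label{cheb}
\mu\{S:(S,x_S)\in E_z\}\le\frac{4C_1^2}{\kappa^2b^2h}+o(1).
\end{equation}

Now let the case be drawn from $Q^1_z$. The $\beta$-complete patterns have probability $o(1)$, by \eqref{design}. In expectations of bounded functions we may therefore replace $Q^1_z$ by the signed measure $\mu\otimes P^{z,\theta}$, with error $o(1)$. Apply Step 1 first to $V-U$ and then to $U$. For a trigonometric polynomial $\Phi$ of bounded degree and coefficients, this gives
\[
\int\Phi(V)\,dQ^1_z=\E\big[f_\theta(G)\Phi(G+sG')\mid\theta\big]+o(1),
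\]
with independent $G\sim\mathcal N(0,s_0^2I_h)$ and $G'\sim\mathcal N(0,I_h)$. The right side factorizes over the coordinates when $\Phi$ does. If $\theta_i=\theta_*$, then $\tilde\varphi(V_i)$ has mean $-b+o(1)$. A product of two distinct such terms has mean $b^2+o(1)$. Averaging also over $\theta$ gives $\E F=-\kappa b+o(1)$ and $\Var F\le C_1^2/h+o(1)$.

Thus $\Probb\{F>-\kappa b/2\}$ is also bounded by the right side of \eqref{cheb}. By (b), the other two conditions defining $E_z$ fail with probability $o(1)$. Choosing $h>8C_1^2/(\kappa^2b^2\zeta)$ proves (d). \qed

\subsection{Proof of Theorem \ref{main}(i)}

Take $\bS=\bT$ and $\alpha=1/d$. Write $u\doteq u'$ if $u/u'=e^{o(d)}$. Uniformly over $Q\in\mathcal A_\varepsilon$ and probability laws $P$, for large $d$,
\begin{equation}\label{signal}
\sum_{S\in\bT}\mu_\pi(S)\TV(q_S,P_S)\ge\frac\varepsilon2,\qquad\text{and hence}\qquad\frac1{|\bT|}\sum_{S\in\bT}\TV(q_S,P_S)\doteq1 .
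\end{equation}
In Lemma \ref{pair}, this gives $H\doteq\Omega\doteq\min\{n,n^2/A\}$ and $\bar B\doteq B$. The pair test therefore has power tending to one whenever
\begin{equation}\label{pairrate}
n\ge e^{\delta d}\max\{(AB)^{1/2},B\}.
\end{equation}
This proves the claim if $B\le A$ or $B\le\gamma^{-2}$.

Otherwise $n_*=\max\{(AB^2)^{1/3},(B/\gamma)^{2/3}\}\ge\max\{A,\gamma^{-2}\}$. Use the complete-case test with
\[
m=\lceil e^{\delta d/2}n_*\rceil,\qquad r=\lceil m/|\bT|\rceil,\qquad\ell=\lceil\gamma m\rceil .
\]
Both $r$ and $\ell$ are exponentially large. The expected number of cases with a given typical pattern is at least $re^{\delta d/2-o(d)}$, and the expected number of complete cases is at least $\ell e^{\delta d/2-o(d)}$. Chernoff's bound and a union bound over the patterns show that, with probability tending to one, no pattern is drawn more than $2r$ times in computing $v$, every typical pattern has at least $4r$ cases, and there are at least $2\ell$ complete cases. The sample then does not run out.

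By \eqref{signal}, $\Psi_0\doteq\min\{1,m/B\}$. Also $\sigma\doteq(\max\{A,\gamma^{-2}\}/m)^{1/2}$. Consequently
\[
\sigma\le e^{-\delta d/4+o(d)},\qquad\sigma B/m\doteq(n_*/m)^{3/2}\le e^{-3\delta d/4}.
\]
So $\sigma/\Psi_0$ is exponentially small, and Lemma \ref{complete} applies. \qed

\subsection{Proof of Theorem \ref{main}(ii)}

Write $\mu=\mu_\pi$. We may decrease $\delta$, so assume that $Be^{-2\delta d}\to\infty$. Passing to subsequences, we may also assume that the same regime holds for all $d$. It suffices to construct a random MCAR law $Q^0$ and a random law $Q^1$, both with pattern law $\mu$, such that $\Probb\{\Delta(Q^1)\ge\varepsilon\}\to1$ and the two mixture laws of the sample are at total variation distance $o(1)$. We will use that, for any set $E$ of cases,
\begin{equation}\label{witness}
\Delta(Q)\ge Q(E)-\max_{x\in\X}\mu\{S:(S,x_S)\in E\}.
\end{equation}

\paragraph{Regime I.} Here $n\le e^{-\delta d}(AB)^{1/2}$. Let $Q^0$ have uniform values in every pattern, and put $g=\lceil Be^{-2d^{2/3}}\rceil$. Under $Q^1$, for each $S\in\bT$, let $q_S$ be the empirical law of $g$ independent uniform cells, chosen independently across patterns. The other patterns have uniform values. The two samples can be coupled to agree unless two cases use the same one of these draws. This has probability at most $n^2\sum_{S\in\bT}\mu(S)^2/g\doteq n^2/(AB)\to0$.

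Let $E$ be the set of chosen pairs $(S,y)$, so that $Q^1(E)=\mu(\bT)\to1$. For fixed $x$, the quantity $\mu\{S:(S,x_S)\in E\}$ is a sum of independent terms in $[0,\mu(S)]$, $S\in\bT$. Its mean is at most $\max_{S\in\bT}g/B_S=o(1)$. By Hoeffding's inequality, it exceeds its mean by $1/d$ with probability at most $\exp(-Ae^{-o(d)})$. A union bound over $x$ and \eqref{witness} give $\Delta(Q^1)\to1$ in probability.

\paragraph{Poisson sources.} In the other regimes we hide the informative coincidences among those produced by heavier cells, as in \citet{Batu} and \citet{Val}. A \emph{source} has a rate $\lambda$ and a law on cases. It emits a list of $\mathrm{Poisson}(\lambda)$ independent cases from that law. A nonempty list is called a \emph{cluster}.

Given the sources, the pooled cases in random order form an independent sample of Poisson size from the rate-weighted mixture of the source laws. This mixture will be $Q^0$ or $Q^1$. The total rate will be $(1+\rho+o_P(1))m$, where
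\[
m=e^{-\delta d/2}n_*
\]
and $\rho>0$ is a small constant. With probability tending to one, the pooled sample thus contains at least $n$ cases, and it suffices to compare the pooled samples.

If the sources form a Poisson process, so do the clusters, by the marking theorem. Two Poisson processes with finite intensities $\Lambda_0,\Lambda_1$ on a countable set have Hellinger affinity $\exp\{-\frac12\sum(\sqrt{\Lambda_0}-\sqrt{\Lambda_1})^2\}$. Their total variation distance therefore satisfies
\begin{equation}\label{poisson}
\TV^2\le\sum\big(\sqrt{\Lambda_0}-\sqrt{\Lambda_1}\big)^2 .
\end{equation}

\paragraph{Regime II.} Here $m=e^{-\delta d/2}(AB^2)^{1/3}\le e^{-\delta d/2}B$. Under both hypotheses take $\mathrm{Poisson}(\rho m)$ background sources. Each has rate $1$ and emits cases $(S,z_S)$ with $S\sim\mu$, where $z$ is a uniform point of $\X$ attached to the source.

Under the null hypothesis, add for every $S$ a Poisson number, with mean $m\mu(S)$, of cases with pattern $S$ and independent uniform values. Count each of them as a separate cluster. Under the alternative, do the same for $S\notin\bT$. For $S\in\bT$, add instead $G_S\sim\mathrm{Poisson}(g)$ sources, with $g$ as in regime I. Each has rate $\lambda_S=m\mu(S)/g$ and emits copies of one case $(S,y)$, where $y$ is a uniform cell.

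Given its list of patterns, every cluster consists of the projections of one uniform point. So it suffices to compare the intensities of the lists of patterns. These differ only at the lists $(S,\dots,S)$ with $S\in\bT$. At $(S)$ and at $(S,S)$ the difference is at most $g\lambda_S^2$, and the background contributes at least $\rho m\mu(S)^2/(2e)$. The differences at the longer lists add up to at most $g\lambda_S^3$. The right side of \eqref{poisson} is therefore at most
\[
\sum_{S\in\bT}\left(\frac{4e\,g^2\lambda_S^4}{\rho m\mu(S)^2}+g\lambda_S^3\right)=O\left(\frac{m^3}{g^2}\sum_{S\in\bT}\mu(S)^2\right)=e^{o(d)}\frac{m^3}{AB^2}\to0 .
\]

With probability tending to one, $1\le G_S\le2g$ for all $S\in\bT$. To make the pattern law exactly $\mu$, change the rates from $\lambda_S$ to $m\mu(S)/G_S$. Given the sources, \eqref{poisson} bounds the squared total variation distance caused by this change by
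\[
\sum_{S\in\bT}m\mu(S)\big(\sqrt{G_S/g}-1\big)^2 .
\]
Its expectation is at most $m/g\to0$.

Let $E$ be the set of cases attached to the added sources. Given the $G_S$, the argument of regime I shows that the maximum in \eqref{witness} is $o_P(1)$. Hence $\Delta(Q^1)\ge(1+\rho)^{-1}-o_P(1)$. It remains to choose $\rho$ with $(1+\rho)^{-1}>\varepsilon$.

\paragraph{Regimes III and IV.} Here $m=e^{-\delta d/2}\min\{B,(B/\gamma)^{2/3}\}$. Put
\[
L=e^{-\delta d/4}B,\qquad\lambda=m/L\le e^{-\delta d/4},\qquad t=\lceil16\delta^{-1}\log k\rceil .
\]
Each $\beta$-complete pattern has probability at most $\gamma\pi_0^{-\beta d}$. We can therefore fix $\beta\in(0,\pi_0/2)$ so small that the total probability $\gamma'$ of these patterns satisfies
\begin{equation}\label{gammaprime}
\gamma'\le\gamma e^{\delta d/8}.
\end{equation}
Fix $\tau\in(0,1/2)$ so small that Hamming balls of radius $4\tau d/\pi_0$ in $\{1,\dots,k\}^d$ have at most $e^{\delta d/8}$ points. Then fix $\rho,\zeta>0$ with
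\begin{equation}\label{constants}
\frac{1-\zeta}{1+\rho}-t\zeta>\varepsilon,
\end{equation}
and apply Lemma \ref{hard}.

Every source now has an independent uniform \emph{center} $z\in\X$. Under hypothesis $i\in\{0,1\}$, there are $\mathrm{Poisson}(\rho m)$ background sources with rate $1$ and law $\mu\otimes P^z$. There are also $\mathrm{Poisson}(L)$ main sources with rate $\lambda$ and independently drawn laws $Q^i_z$. Both mixtures have pattern law $\mu$, and $Q^0$ is an MCAR law by Lemma \ref{hard}(a).

\emph{The samples are close.} Reveal the center of each cluster. At $(z,o_1,\dots,o_j)$, the background and main sources have intensities
\[
J=\frac{\rho m}{N}\,\frac{e^{-1}}{j!}\prod_{l=1}^j(\mu\otimes P^z)(o_l),\qquad
J_i=\frac LN\,\frac{e^{-\lambda}\lambda^j}{j!}\,\E\prod_{l=1}^jQ^i_z(o_l).
\]
By Lemma \ref{hard}(b), $J_i/J\le(e/\rho)\lambda^{j-1}D^j$. By Lemma \ref{hard}(c), $J_0=J_1$ unless $j>t$ or at least two of the cases are $\beta$-complete. Among background clusters of length $j$, the latter event has probability at most $j^2\gamma'^2$. The right side of \eqref{poisson} is thus at most
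\[
\sum\frac{(J_0-J_1)^2}J\le\frac{em}\rho\sum_{j\ge2}\frac{\lambda^{2j-2}D^{2j}}{j!}\big(j^2\gamma'^2+I\{j>t\}\big)=O\big(m\lambda^2\gamma'^2+m\lambda^{2t}\big).
\]
By \eqref{gammaprime}, $m\lambda^2\gamma'^2=m^3\gamma'^2/L^2\le e^{-3\delta d/4}$. Also $m\lambda^{2t}\le k^de^{-t\delta d/2}\to0$.

\emph{The alternative is far from MCAR.} Let $E$ be the union of the sets $E_z$ over the main sources. By Lemma \ref{hard}(d) and the law of large numbers,
\begin{equation}\label{mass}
Q^1(E)\ge\frac{1-\zeta}{1+\rho}-o_P(1).
\end{equation}
Fix $x\in\X$. Call a main source \emph{near} if $\dist(x,z)\le4\tau d/\pi_0$, and \emph{far} otherwise. The number of near sources is Poisson with mean at most $Le^{\delta d/8}/N\le e^{-\delta d/8}$. It exceeds $t$ with probability at most $e^{-t\delta d/8}\le k^{-2d}$. By Lemma \ref{hard}(d), each near source contributes at most $\zeta$ to $\mu\{S:(S,x_S)\in E\}$.

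By Lemma \ref{hard}(e), a far source contributes at most
\[
u(z)=\mu\{S\in\bT:\dist(x_S,z_S)\le2\tau d\}.
\]
For a far source, $\dist(x_S,z_S)$ has mean at least $4\tau d$ under $\mu$. Hoeffding's inequality gives $u(z)\le e^{-8\tau^2d}$. Let $W$ be the sum of $u(z)$ over the far sources. Since the centers are uniform,
\[
\E W\le Le^{\delta d/8}\max_{S\in\bT}B_S^{-1}\le e^{-\delta d/16}
\]
for large $d$. Put $u_0=\max\{e^{-8\tau^2d},e^{-\delta d/16}\}$. The exponential formula for Poisson processes gives
\[
\E e^{W/u_0}\le\exp\{(e-1)\E W/u_0\}\le e^2,\qquad\text{so}\qquad\Probb\{W>d^2u_0\}\le e^{2-d^2}.
\]
A union bound over the at most $k^d$ points $x$ shows that, with probability tending to one,
\[
\max_x\mu\{S:(S,x_S)\in E\}\le t\zeta+d^2u_0=t\zeta+o(1).
\]
Together with \eqref{witness}, \eqref{constants} and \eqref{mass}, this gives $\Probb\{\Delta(Q^1)\ge\varepsilon\}\to1$. \qed

\subsection{Proof of Corollary \ref{ignore}}

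For large $d$, no typical pattern is $\beta_0$-complete. So the pair test belongs to the class, and \eqref{pairrate} gives the upper bound.

If $B\le A$, the lower bound is Theorem \ref{main}(ii). Otherwise, repeat the construction for regimes III and IV with $m=e^{-\delta d/2}B$ and $\beta\le\beta_0$, and erase the values in all $\beta$-complete cases. An erased case with pattern $S$ contributes the factor $\mu(S)$ to each of $J$, $J_0$ and $J_1$. Lemma \ref{hard}(c) now gives $J_0=J_1$ for all clusters of length at most $t$. The right side of \eqref{poisson} is then $O(m\lambda^{2t})\to0$. The bound on $\Delta(Q^1)$ is unchanged. \qed

\subsection{Proof of Corollary \ref{overlap}}

For the upper bound, reject when the test of Theorem \ref{main}(i) rejects and the sample contains a complete case. Consider a consistent law. If complete cases have probability zero, this test never rejects. Otherwise every $q_S$ with $\mu(S)>0$ is a marginal of the law of the complete cases. The law is then an MCAR law, and the rejection probability is at most $1/d$. If $n\ge e^{\delta d}\max\{n_*,1/\gamma\}$, a complete case is present with probability tending to one under $\mathcal A_\varepsilon$, so the power tends to one.

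For the lower bound, by Theorem \ref{main}(ii) it remains to consider $n\le e^{-\delta d}/\gamma$. Apply Lemma \ref{hard} with $\beta$ satisfying \eqref{gammaprime}, with $\zeta=(1-\varepsilon)/2$, and with any $\tau$, $t$ and $z$. By part (d) and \eqref{witness}, some realization $Q$ of $Q^1_z$ belongs to $\mathcal A_\varepsilon$. Let $Q'$ be $Q$ conditioned on the pattern not being $\beta$-complete. By part (a), $Q'$ is consistent, and $\TV(Q^{\otimes n},Q'^{\otimes n})\le n\gamma'\to0$. Every sequence of tests in the class therefore has power tending to zero at $Q$. \qed

\end{document}
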